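\documentclass[11pt]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tbc}{\hat\tau_M^{\mathrm{bc}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\title[Gaussian Approximation for Matching Estimators]{An Elementary Proof of the Gaussian Approximation Bound for Matching-based Average Treatment Effect Estimators}
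\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Gaussian approximation bound of Shi, Bhattacharjee, Balasubramanian and Polonik for the bias-corrected covariate matching estimator of the Average Treatment Effect (ATE), including its dependence on the number of matches and on the treatment balance. The only nontrivial result we quote is the classical Berry--Esseen inequality. The matching weights are controlled by double counting and by the mean, variance and tails of a binomial variable. The argument needs weaker assumptions than the original one, and it shows that the term of the original bound that came from the Malliavin--Stein method can be deleted.
\end{abstract}

\maketitle

\section{Introduction}

A matching estimator of the Average Treatment Effect (ATE) fills in the unobserved outcome of each of $n$ units with an average over its $M$ nearest neighbors in the other treatment group. One unit may be used by many others, so the estimator is a sum of dependent terms, and it is not immediate how close its law is to a Gaussian one.

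The large-sample theory for fixed $M$, and the bias correction studied here, are due to \citet{AI06,AI11}. \citet{LDH} let $M$ diverge. They showed that the matching weights then estimate the inverse propensity weights, and that the estimator is asymptotically normal and efficient. The first non-asymptotic Gaussian approximation bound is Theorem 5.1 of \citet{SBBP}. Its proof combines stabilization theory with the Malliavin--Stein method, through a refinement of \citet{LSY}. It also reworks the bias and variance analysis of the density ratio estimator of \citet{LDH}, and imports their higher-order bound on the matching bias. We are not aware of another proof. Berry--Esseen bounds for other augmented weighting estimators appear in \citet{CNS} and \citet{Qiu}.

The aim of this paper is to prove that theorem by elementary means. Given the covariates and the treatments, the matching weights are constants and the regression errors are independent. The classical Berry--Esseen inequality therefore reduces the problem to two facts about the weights: they are bounded with high probability, and they are close in $L^1$ to the inverse propensity weights. The first is a Chernoff bound. The second, Lemma \ref{lem:weights}, is the core of the paper and rests on two observations. There are at most $nM$ matches in total, so it is enough to bound each weight from below. And balls with a common center are nested, so the cost of replacing a nearest neighbor ball by a ball of deterministic radius is the deviation of a single binomial count. We need no difference operators, order statistics, moments of catchment areas or Taylor expansions, and we never condition on the group sizes.

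Several ingredients are borrowed. Conditioning on covariates and treatments goes back to \citet{AI06}, who combined it with the Lindeberg--Feller theorem. In a two-sample setting and for large samples, the rate in Lemma \ref{lem:weights} was obtained by \citet[Theorem B.4; Theorem 4.4 of the arXiv version]{LDH}; our contribution is its counting proof. Passing from a one-sided bound to an $L^1$ bound is the device of \citet{Scheffe}. Controlling nearest neighbor radii by binomial counts is standard \citep{BD}. So are the Lipschitz bound on the matching bias and the two properties of convex sets that we use; see \citet[Proposition 1 and Theorem 5]{VTY}. We prove all of these in the form needed. The rank-based and bootstrap theorems of \citet{SBBP} are separate results and are not treated here.

\section{Notation}

\begin{itemize}
\item $[n]:=\{1,\dots,n\}$, $a_+:=\max(a,0)$, and $|A|$ is the cardinality of a finite set $A$.
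\item $B(x,r)$ is the closed Euclidean ball in $\mathbb{R}^m$, $\lambda$ is Lebesgue measure, and $V_m:=\lambda(B(0,1))$.
\item $\Lip(\psi)\in[0,\infty]$ is the Lipschitz constant of $\psi$ on the covariate space $\X\subset\mathbb{R}^m$.
\item $\cN(0,v)$ is a centered normal variable with variance $v$, $\Phi$ is the distribution function of $\cN(0,1)$, and $\dK(U,U'):=\sup_t|\Pb(U\le t)-\Pb(U'\le t)|$.
\item $C$ is a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $m,\X,g_-,g_+,L,\kappa$ from Section \ref{sec:ass}. It never depends on $n$, $M$ or $\eta$.
\end{itemize}

\section{The Matching-based Average Treatment Effect Estimator}

Let $(X_i,D_i,Y_i)$, $i\in[n]$, be independent copies of $(X,D,Y)$. Here $X\in\X$ is the covariate, $D\in\{0,1\}$ is the treatment, and $Y=Y(D)$ is one of two potential outcomes $Y(0),Y(1)$. For $\omega\in\{0,1\}$ put
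\[
\mu_\omega(x):=\E(Y\mid X=x,D=\omega),\qquad
\sigma_\omega^2(x):=\E\big((Y(\omega)-\mu_\omega(X))^2\mid X=x\big).
\]
Let $e(x):=\Pb(D=1\mid X=x)$ and $\varepsilon_i:=Y_i-\mu_{D_i}(X_i)$, and let $\cF$ be the $\sigma$-field generated by $(X_i,D_i)_{i\in[n]}$. The ATE is $\tau:=\E(\mu_1(X)-\mu_0(X))$.

Call units $i$ and $j$ \emph{opposite} if $D_i\ne D_j$. Let $\cJ(j)$ consist of the $M$ units opposite to $j$ whose covariates are closest to $X_j$, or of all opposite units if there are fewer than $M$. Since $X$ will have a density, ties have probability zero and we ignore them. The number of times unit $i$ is used, and its weight, are
\[
K_i:=|\{j:i\in\cJ(j)\}|,\qquad W_i:=1+K_i/M .
\]
They are $\cF$-measurable. Counting the matches in two ways gives
\begin{equation}\label{eq:mass}
\sum_{i=1}^nK_i=\sum_{j=1}^n|\cJ(j)|\le nM .
\end{equation}
Given estimators $\hat\mu_0,\hat\mu_1$, which may depend on the whole sample, the bias-corrected estimator and its leading term are
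\begin{align}
\tbc&:=\frac1n\sum_{i=1}^n\Big(\hat\mu_1(X_i)-\hat\mu_0(X_i)+(2D_i-1)W_i\big(Y_i-\hat\mu_{D_i}(X_i)\big)\Big),\label{eq:est}\\
E_n&:=\frac1n\sum_{i=1}^n\Big(\mu_1(X_i)-\mu_0(X_i)+(2D_i-1)W_i\varepsilon_i\Big).\label{eq:En}
\end{align}
The inverse propensity weights and the limiting variance are
\[
w_i:=\frac{D_i}{e(X_i)}+\frac{1-D_i}{1-e(X_i)},\qquad
\sigma^2:=\Var(\mu_1(X)-\mu_0(X))+\E\Big(\frac{\sigma_1^2(X)}{e(X)}+\frac{\sigma_0^2(X)}{1-e(X)}\Big).
\]

\section{Assumptions}\label{sec:ass}

\subsection{Assumption set A} (Data distribution)
\begin{itemize}
\item[(1)] $X$ has a density, and its support $\X$ is compact and convex.
\item[(2)] Given $X$, the treatment $D$ is independent of $(Y(0),Y(1))$. Almost surely $\eta\le e(X)\le1-\eta$, where $\eta\in(0,1/2]$.
\item[(3)] For $\omega=0,1$, the density $g_\omega$ of $X$ given $D=\omega$ is $L$-Lipschitz on $\X$ and satisfies $0<g_-\le g_\omega\le g_+$ there.
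\end{itemize}

\subsection{Assumption set B} (Regression functions)
Let $\kappa>0$ be a constant and $k:=\lfloor m/2\rfloor+1$.
\begin{itemize}
\item[(1)] $|\mu_1-\mu_0|\le\kappa$ on $\X$.
\item[(2)] $\E\varepsilon_1^2\ge1/\kappa$, and $\E(|\varepsilon_1|^3\mid X_1,D_1)\le\kappa$ almost surely.
\item[(3)] $\mu_0$ and $\mu_1$ are $k$ times continuously differentiable on $\X$.
\item[(4)] There are exponents $\gamma_l$ such that, for $\omega=0,1$ and $l\in[k-1]$,
\[
\E\max_{|t|=k}\|\partial^t\hat\mu_\omega\|_\infty^2=O(1),\qquad
\E\max_{|t|=l}\|\partial^t(\hat\mu_\omega-\mu_\omega)\|_\infty^2=O(n^{-2\gamma_l}),
\]
where $t$ runs over multi-indices of the indicated order.
\end{itemize}

\begin{Remark}\label{rem:ass}
These conditions follow from Assumption sets A and B of \citet{SBBP}. Their A.2 and A.3 force both conditional densities to have support $\X$, so their A.4 gives our A.3. Our B.1 follows from B.3 by compactness. Their bound on the conditional moment of order $4+p$ implies a bound on the third moment, and $p$ plays no further role. We do not use their A.5 and A.6, or their lower bounds on $\gamma_l$.
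\end{Remark}

\section{Main results}\label{sec:main}

Define
\[
\delta:=\Big(\frac{M}{n\eta}\Big)^{1/m},\qquad
\ell_n:=\Big(\E\max_{\omega=0,1}\Lip(\hat\mu_\omega-\mu_\omega)^2\Big)^{1/2}.
\]

\begin{Theorem}[Gaussian approximation bound for $\tbc$]\label{thm:main}
Under Assumptions A, B.1 and B.2, for all $n\ge1$ and $M\in[n]$,
\[
\dK\big(\sqrt n(\tbc-\tau),\cN(0,\sigma^2)\big)\le
C\Big(\frac1{\eta\sqrt M}+\frac\delta\eta+n\ee^{-M}+\big(\sqrt n\,\delta\,\ell_n\big)^{2/3}\Big).
\]
\end{Theorem}

The first two terms measure the distance between $W_i$ and $w_i$. The third bounds the probability that some unit has too few or too many opposite units nearby. The last is the cost of the remaining bias.

Theorem 5.1 of \citet{SBBP} bounds the same distance by $C(B_1+B_2+B_3)$, with $C$ independent of $n,M,\eta$ and $p\in(0,1]$, provided that $n\ge9$, $M\le C_0n\eta$ and $n\eta^2\ge C_1$ for suitable constants $C_0,C_1$. With $\alpha=p/(16+2p)$ and $\zeta=p/(40+10p)$, the three terms are
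\begin{align*}
B_1&=n^{-1/2}\Big(\alpha^{-1}\Big(\frac M{\zeta\eta}\Big)^{\frac{20}{8+p}}\Big(\frac M\eta\Big)^{\frac{16+3p}{16+2p}}+\Big(\frac M{\zeta\eta}\Big)^{\frac{40}{8+p}}\Big),\\
B_2&=\big(\eta^{-\frac k{2m}}+\delta_{H_1}^{1/2}\big)\Big(M^{\frac k{2m}}n^{-\frac k{2m}+\frac14}+\max_{l\in[k-1]}n^{-\frac{\gamma_l}2-\frac l{2m}+\frac14}M^{\frac l{2m}}\Big),\\
B_3&=\frac{\delta^{1/2}}\eta+\delta_{H_1}^{1/2}+\frac{\delta_{H_2}^{1/2}+1}{\eta\sqrt M}+\delta_{H_3}^{1/2}+\frac1{\eta^3n^{1/3}} .
\end{align*}
Here an empty maximum is zero, and $\delta_{H_3}=(n/(M\eta))^2\ee^{-(1-\log2)M}$. The quantities $\delta_{H_1}$ and $\delta_{H_2}$ are defined in their equation (5.1); we use only that they are nonnegative. By Remark \ref{rem:ass}, the next statement contains their theorem.

\begin{Corollary}\label{cor:source}
Under Assumptions A and B, for all $n\ge1$ and $M\in[n]$,
\[
\dK\big(\sqrt n(\tbc-\tau),\cN(0,\sigma^2)\big)\le C(B_2+B_3).
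\]
The constant may also depend on the bounds in B.3 and B.4, but not on $n,M,\eta$ or $p$.
\end{Corollary}

\begin{Remark}[Dependence on $M$]
Since $B_1\ge M^{40/9}n^{-1/2}$ and $B_3\ge M^{-1/2}$, the sum $B_1+B_2+B_3$ is never smaller than $n^{-9/178}$. For $m=1$, fixed $\eta$ and bounded $\ell_n$, Theorem \ref{thm:main} with $M\asymp n^{2/7}$ gives the rate $n^{-1/7}$. We do not claim that this rate is optimal.
\end{Remark}

\section{Gaussian approximation of weighted sums}

We use the Berry--Esseen inequality in the following form \citep[Section XVI.5, Theorem 2]{Feller}. If $\xi_1,\dots,\xi_n$ are independent and centered, and $s^2:=\sum_i\E\xi_i^2\in(0,\infty)$, then
\begin{equation}\label{eq:BE}
\dK\Big(\sum_{i=1}^n\xi_i,\cN(0,s^2)\Big)\le\frac6{s^3}\sum_{i=1}^n\E|\xi_i|^3 .
\end{equation}
Two applications of \eqref{eq:BE} give a bound that involves no geometry.

\begin{Theorem}\label{thm:general}
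Assume A.2, B.1 and B.2. In \eqref{eq:En}, let $W_1,\dots,W_n$ be any nonnegative $\cF$-measurable weights with $\sum_iW_i\le2n$. Let $b\ge1/\eta$ be a number, and suppose that $\max_iW_i\le b$ on an event $G\in\cF$. Then
\[
\dK\big(\sqrt n(E_n-\tau),\cN(0,\sigma^2)\big)\le\Pb(G^c)+C\Big(\frac{b^2}{\sqrt n}+\frac bn\sum_{i=1}^n\E|W_i-w_i|\Big).
\]
\end{Theorem}

\section{Road-map for the proofs}

Theorem \ref{thm:main} is proved in three steps, at a length scale $h\asymp\delta$.
\begin{itemize}
\item[(1)] With high probability, all matches have length at most $h$ and all weights are at most $C/\eta$ (Lemma \ref{lem:local}).
\item[(2)] Double counting gives $\E|W_i-w_i|\le C(M^{-1/2}+h)$ (Lemma \ref{lem:weights}).
\item[(3)] Theorem \ref{thm:general} then handles $E_n$. On the event of step (1), $|\tbc-E_n|$ is at most $h$ times a Lipschitz constant (Appendix \ref{app:main}).
\end{itemize}
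Theorem \ref{thm:general} is proved in Appendix \ref{app:general}, independently of the rest.

\appendix

\section{Intermediate Results}\label{app:inter}

The set $\X$ is convex and has positive volume, so it contains a ball $B(x_*,r_*)$ with $r_*>0$. Let $\Delta$ be its diameter, and put
\[
c:=g_-\lambda(\X)/\Delta^m,\qquad h:=(8/c)^{1/m}\delta,\qquad\theta:=1+Lh/g_- .
\]
In this appendix we assume A, together with $n\ge2$ and $h\le r_*$.

Let $f_\omega:=\Pb(D=\omega)g_\omega$, extended by zero outside $\X$. Then $f_0+f_1\le g_+$ is the density of $X$, and $f_\omega\ge\eta g_-$ on $\X$. By A.3,
\begin{equation}\label{eq:flat}
\theta^{-1}f_\omega(x)\le f_\omega(z)\le\theta f_\omega(x)\qquad\text{for }x,z\in\X\text{ with }\|x-z\|\le h .
\end{equation}

Let $N_i(r)$ be the number of units opposite to $i$ with covariate in $B(X_i,r)$, where $r$ may depend on $(X_i,D_i)$. Given $(X_i,D_i)$, this count is binomial with mean $\nu_{1-D_i}(X_i,r)$, where
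\[
\nu_\omega(x,r):=(n-1)\int_{B(x,r)}f_\omega\,d\lambda .
\]
All we need about a binomial variable $N$ with mean $\nu$ is that
\begin{equation}\label{eq:bin}
\E|N-\nu|\le\sqrt\nu,\qquad\E\ee^{tN}\le\exp\big(\nu(\ee^t-1)\big)\quad(t\in\mathbb{R}).
\end{equation}

Convexity gives two estimates. First, for $x\in\X$, the set $x+(h/\Delta)(\X-x)$ lies in $\X\cap B(x,h)$. Hence $8M/n=\eta ch^m\le\int_{B(x,h)}f_\omega\,d\lambda\le g_+V_mh^m$, and so
\begin{equation}\label{eq:ball}
4M\le\nu_\omega(x,h)\le CM/\eta .
\end{equation}
Second, let $\partial_h:=\{x\in\X:B(x,h)\not\subset\X\}$ and $t:=h/r_*$. Since $(1-t)\X+tB(x_*,r_*)\subset\X$, the set $(1-t)\X+tx_*$ lies in $\X\setminus\partial_h$. Hence
\begin{equation}\label{eq:bdry}
\Pb(X\in\partial_h)\le g_+\lambda(\X)\big(1-(1-t)^m\big)\le Ch .
\end{equation}

\begin{Lemma}\label{lem:local}
There is an event $G\in\cF$ with $\Pb(G^c)\le2n\ee^{-M}$ on which every unit has exactly $M$ matches, all within distance $h$, and $\max_iW_i\le C/\eta$.
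\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Put $\bar N_i:=\nu_{1-D_i}(X_i,h)\ge4M$, and let $G$ be the event that $M\le N_i(h)\le2\bar N_i$ for all $i$. Markov's inequality and \eqref{eq:bin}, with $t=-1$ and $t=1$, give
\begin{align*}
\Pb(N_i(h)<M\mid X_i,D_i)&\le\exp\big(M-(1-\ee^{-1})\bar N_i\big)\le\ee^{-M},\\
\Pb(N_i(h)>2\bar N_i\mid X_i,D_i)&\le\exp\big(-(3-\ee)\bar N_i\big)\le\ee^{-M}.
\end{align*}
Thus $\Pb(G^c)\le2n\ee^{-M}$. On $G$, every unit has at least $M$ opposite units within distance $h$, so its $M$ matches are among them. In particular, every unit that uses $i$ is counted by $N_i(h)$. Hence $K_i\le N_i(h)\le CM/\eta$ by \eqref{eq:ball}.
\end{proof}

\begin{Lemma}\label{lem:weights}
For every $i\in[n]$, we have $\E|W_i-w_i|\le4M^{-1/2}+Ch$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
The units are exchangeable, so it suffices to treat unit $1$. Put $u:=w_1-1=f_{1-D_1}(X_1)/f_{D_1}(X_1)$. For every Borel set $A\subset\X$,
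\begin{equation}\label{eq:u}
\E\big(u\,\one(X_1\in A)\big)=\int_A(f_1+f_0)\,d\lambda=\Pb(X\in A).
\end{equation}
In particular $\E u=1$, while $\E K_1\le M$ by \eqref{eq:mass}. Since $|a|=2a_+-a$, it follows that
\begin{equation}\label{eq:oneside}
M\,\E|W_1-w_1|=\E|Mu-K_1|\le2\,\E(Mu-K_1)_+ .
\end{equation}

\emph{Passing to deterministic radii.} For $z\in\X$, define $\rho_\omega(z)>0$ by
\[
(n-1)V_m\,\rho_\omega(z)^m\,\theta f_\omega(z)=M .
\]
By \eqref{eq:ball} and \eqref{eq:flat} we have $4M\le(n-1)V_mh^m\theta f_\omega(z)$, so $\rho_\omega(z)\le h$. Using \eqref{eq:flat} again, $\nu_\omega(z,\rho_\omega(z))\le M$. Set
\[
\cJ^\circ(j):=\{i:D_i\ne D_j,\ \|X_i-X_j\|\le\rho_{1-D_j}(X_j)\},\qquad K_i^\circ:=|\{j:i\in\cJ^\circ(j)\}| .
\]
List the units opposite to $j$ by increasing distance from $X_j$. Both $\cJ(j)$ and $\cJ^\circ(j)$ are initial segments of this list, so
\[
\sum_{i=1}^n(K_i^\circ-K_i)_+\le\sum_{j=1}^n|\cJ^\circ(j)\setminus\cJ(j)|=\sum_{j=1}^n\big(|\cJ^\circ(j)|-M\big)_+ .
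\]
Given $(X_j,D_j)$, the count $|\cJ^\circ(j)|$ is binomial with mean at most $M$. By \eqref{eq:bin} and exchangeability,
\begin{equation}\label{eq:nested}
\E(K_1^\circ-K_1)_+\le\sqrt M .
\end{equation}

\emph{A lower bound for $K_1^\circ$.} Condition on $(X_1,D_1)=(x,\omega)$ with $x\in\X\setminus\partial_h$, and let $r:=\theta^{-1/m}\rho_\omega(x)\le h$. Then $B(x,r)\subset\X$, and \eqref{eq:flat} gives $\rho_\omega(z)\ge r$ for all $z\in B(x,r)$. Hence $K_1^\circ\ge N_1(r)$. Moreover,
\[
(n-1)V_mr^mf_{1-\omega}(x)=\theta^{-2}Mu ,
\]
so by \eqref{eq:flat} the conditional mean of $N_1(r)$ lies between $\theta^{-3}Mu$ and $Mu$. By \eqref{eq:bin},
\[
\E\big((Mu-K_1^\circ)_+\mid X_1=x,D_1=\omega\big)\le(1-\theta^{-3})Mu+\sqrt{Mu}.
\]
For $x\in\partial_h$, we bound the left side by $Mu$. Now take expectations, and use $1-\theta^{-3}\le3Lh/g_-$, $\E\sqrt u\le1$, \eqref{eq:u} and \eqref{eq:bdry}. This gives
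\begin{equation}\label{eq:lower}
\E(Mu-K_1^\circ)_+\le\sqrt M+CMh .
\end{equation}
The sum of \eqref{eq:nested} and \eqref{eq:lower} bounds $\E(Mu-K_1)_+$, and \eqref{eq:oneside} completes the proof.
\end{proof}

\section{Proofs for the Gaussian Approximation Bounds in Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}
If $\delta>\eta$ or $h>r_*$, then $\delta/\eta\ge1/C$, and the claim holds because $\dK\le1$. We may therefore assume $\delta\le\eta$ and $h\le r_*$, and also $\ell_n<\infty$. Then $M=n\eta\delta^m\le n\eta^2$. In particular $n\ge2$, so Appendix \ref{app:inter} applies, and $\eta^{-2}n^{-1/2}\le\eta^{-1}M^{-1/2}$.

By \eqref{eq:mass}, $\sum_iW_i\le2n$. Apply Theorem \ref{thm:general} with $b=C/\eta$ and the event $G$ of Lemma \ref{lem:local}. Together with Lemma \ref{lem:weights}, it gives
\begin{equation}\label{eq:lead}
\dK\big(\sqrt n(E_n-\tau),\cN(0,\sigma^2)\big)\le C\Big(\frac1{\eta\sqrt M}+\frac\delta\eta+n\ee^{-M}\Big).
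\end{equation}

It remains to add $R:=\sqrt n(\tbc-E_n)$. Write $\psi_\omega:=\hat\mu_\omega-\mu_\omega$. Subtracting \eqref{eq:En} from \eqref{eq:est}, we find that on $G$
\begin{align*}
\tbc-E_n&=\frac1n\sum_{j=1}^n(1-2D_j)\psi_{1-D_j}(X_j)-\frac1{nM}\sum_{i=1}^n(2D_i-1)K_i\psi_{D_i}(X_i)\\
&=\frac1{nM}\sum_{j=1}^n(1-2D_j)\sum_{i\in\cJ(j)}\big(\psi_{1-D_j}(X_j)-\psi_{1-D_j}(X_i)\big).
\end{align*}
Hence $|R|\le\sqrt n\,h\max_\omega\Lip(\psi_\omega)$ on $G$. The density of $\cN(0,\sigma^2)$ is at most $1/\sigma$, and $\sigma^2\ge\E\varepsilon_1^2\ge1/\kappa$. So for every $s>0$, adding $R$ increases the distance in \eqref{eq:lead} by at most
\[
\Pb(|R|>s)+\frac s\sigma\le2n\ee^{-M}+\frac{nh^2\ell_n^2}{s^2}+\sqrt\kappa\,s .
\]
Take $s=(\sqrt n\,h\,\ell_n)^{2/3}$, or let $s\downarrow0$ if $\ell_n=0$. \qed

\subsection{Proof of Corollary \ref{cor:source}}
Put $\gamma:=\gamma_1$ if $m\ge2$, and $\gamma:=0$ if $m=1$. Since $\X$ is convex, $\Lip(\psi)\le\sqrt m\max_{|t|=1}\|\partial^t\psi\|_\infty$. So B.3 and B.4 give $\ell_n\le Cn^{-\gamma}$ for $n\ge n_*$, where $n_*$ is the threshold implicit in B.4. For $n<n_*$ the claim is trivial, because $B_3\ge n_*^{-1/3}$. We may also assume $B_2,B_3\le1$, which forces $\delta\le1$. Using $M\le\ee^{M/2}$, we have
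\[
\frac1{\eta\sqrt M}+\frac\delta\eta+n\ee^{-M}\le\frac1{\eta\sqrt M}+\frac{\delta^{1/2}}\eta+\frac nM\ee^{-M/2}\le B_3 ,
\]
since $(n/M)\ee^{-M/2}\le\delta_{H_3}^{1/2}$. Moreover,
\[
\big(\sqrt n\,\delta\,n^{-\gamma}\big)^{1/2}=\eta^{-\frac1{2m}}\,n^{-\frac\gamma2-\frac1{2m}+\frac14}M^{\frac1{2m}}\le B_2 .
\]
Here we use the term $l=1$ of $B_2$ if $m\ge2$, and its first term, with $k=1$, if $m=1$. The last term in Theorem \ref{thm:main} is therefore at most $CB_2^{4/3}\le CB_2$. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Write $\sqrt n(E_n-\tau)=S+T$, where
\[
S:=\frac1{\sqrt n}\sum_{i=1}^n\big(\mu_1(X_i)-\mu_0(X_i)-\tau\big),\qquad
T:=\frac1{\sqrt n}\sum_{i=1}^n(2D_i-1)W_i\varepsilon_i .
\]
Given $\cF$, the errors $\varepsilon_i$ are independent and centered. By A.2 and B.2, their conditional variances are $s_i^2:=\sigma_{D_i}^2(X_i)\le\kappa^{2/3}$. Put
\[
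v_n:=\Var(T\mid\cF)=\frac1n\sum_{i=1}^nW_i^2s_i^2,\qquad
v:=\E(w_1^2s_1^2)=\E\Big(\frac{\sigma_1^2(X)}{e(X)}+\frac{\sigma_0^2(X)}{1-e(X)}\Big).
\]
We have $1\le w_i\le b$, so $v\ge\E\varepsilon_1^2\ge1/\kappa$. On $G$ we have $|W_i^2-w_i^2|\le2b|W_i-w_i|$. The variables $w_i^2s_i^2$ are i.i.d.\ with mean $v$ and are bounded by $Cb^2$. Hence
\begin{equation}\label{eq:var}
\E\big(|v_n-v|\,\one(G)\big)\le C\Big(\frac bn\sum_{i=1}^n\E|W_i-w_i|+\frac{b^2}{\sqrt n}\Big).
\end{equation}

We claim that on $G$,
\begin{equation}\label{eq:cond}
\sup_t\big|\Pb(T\le t\mid\cF)-\Phi(t/\sqrt v)\big|\le\frac{Cb^2}{\sqrt n}+\frac{2|v_n-v|}v .
\end{equation}
If $v_n<v/2$, the right side exceeds $1$. Otherwise, apply \eqref{eq:BE} to the conditional law of $T$. Since $\sum_iW_i^3\le2nb^2$, this law is within $Cb^2/\sqrt n$ of $\cN(0,v_n)$. Also $|\partial_a\Phi(t/\sqrt a)|\le1/(2a)\le1/v$ for $a\ge v/2$, so $\cN(0,v_n)$ is within $|v_n-v|/v$ of $\cN(0,v)$. This proves \eqref{eq:cond}.

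Let $Z_1,\dots,Z_n$ be i.i.d.\ standard normal variables, independent of the data, and put $Z:=n^{-1/2}\sum_iZ_i$. Since $S$ is $\cF$-measurable, we may evaluate \eqref{eq:cond} at $t-S$ and take expectations. This yields
\begin{equation}\label{eq:swap}
\dK(S+T,S+\sqrt vZ)\le\Pb(G^c)+\frac{Cb^2}{\sqrt n}+2\kappa\,\E\big(|v_n-v|\,\one(G)\big).
\end{equation}
Finally, $S+\sqrt vZ=n^{-1/2}\sum_i\xi_i$ with $\xi_i:=\mu_1(X_i)-\mu_0(X_i)-\tau+\sqrt vZ_i$. These variables are i.i.d.\ and centered, with variance $\sigma^2\ge v\ge1/\kappa$. By B.1, $\E|\xi_1|^3\le C(1+v^{3/2})\le C\sigma^3$. A second application of \eqref{eq:BE} gives
\[
\dK\big(S+\sqrt vZ,\cN(0,\sigma^2)\big)\le C/\sqrt n .
\]
Combining this with \eqref{eq:swap} and \eqref{eq:var} proves the theorem. \qed

\end{document}
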